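# Optimal Hellinger estimation of a density with infinite support: general tails, several dimensions and shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density $f$ on $\mathbb R^d$ whose square root lies in a weak Besov class of smoothness $\alpha>d(1/p-1/2)_+$ and of radius larger than a constant. We determine the minimax Hellinger risk up to constants, for every sample size and every bound on the mass outside the heaviest unit cubes. We then add shape constraints, under polynomial tail conditions of index $\theta<\min\{1,p/2\}$. For orthounimodal densities with a pointwise tail bound and $\alpha>1$, we find the exact rate in every dimension. It has an elbow when $d\ge3$. On the line, we find the exact rate, including its dependence on $m$, when a power or the logarithm of $f$ consists of $m\ge 2k+4$ pieces that are convex or concave of order $k<\alpha$. One estimator attains all these rates. They extend the univariate rates of Sart (2024) for polynomial tails and unimodal densities.

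**MSC2020 subject classifications:** 62G05, 62G07.

**Keywords and phrases:** Besov classes, heavy tails, minimax rates, orthounimodality, higher-order convexity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors of $\mathbb R^d$ with common distribution $P$ and unknown density $f$. We measure the error of a density estimator $\hat f$ by the squared Hellinger distance, and the difficulty of a class $\mathscr F$ by its minimax risk:
$$h^2(f,\hat f)=\frac12\int\Big(\sqrt f-\sqrt{\hat f}\Big)^2,\qquad \mathcal R(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\big[h^2(f,\hat f)\big].$$

We are interested in classes where $\sqrt f$ has smoothness $\alpha>d(1/p-1/2)_+$ in the $\mathbb L^p$ sense. When the support is a fixed compact set, the usual rate is $n^{-2\alpha/(2\alpha+d)}$; see [Bir06] for $d=1$. The effect of an infinite support on the $\mathbb L^q$ losses is studied in [JLL04, RBRTM11, GL14]. The Hellinger loss is more sensitive to the tails, even for Gaussian mixtures [KG22].

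The closest work is that of Sart [Sar24], on the real line. His Theorems 2.2 and 2.3 give the optimal rate under a polynomial tail condition of index $\theta$. His Theorems 3.2 and 3.3 show that unimodality improves this rate when $\alpha>1$. Shape constraints on their own have a large literature. It covers block decreasing densities [BD03, GW07], $k$-monotone densities [GW09], piecewise monotone or convex densities [BB16], $s$-concave densities [DW16] and nearly log-concave densities [KKG26]. These works do not describe how a shape constraint interacts with additional smoothness in the tails.

We improve the results of [Sar24] in three directions. Throughout this introduction, the radius $R$ of the smoothness class and the constants in the polynomial tail conditions are large enough.

First, we allow any dimension and any tail. Suppose that, for each $L$, the mass outside the $L$ heaviest unit cubes is at most $\mu(L)$, where $\mu$ is non-increasing. For all $n\ge2$, the minimax risk is of order
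$$\inf_{L\ge0}\Big\{R^{\frac{2d}{2\alpha+d}}\,L^{1-\frac{2d}{p(2\alpha+d)}}\,n^{-\frac{2\alpha}{2\alpha+d}}+\frac Ln+\mu(L)\Big\}, \tag{1.1}$$
with constants independent of $n$, $R$ and $\mu$. In particular, the usual rate is lost as soon as $\mu$ never vanishes.

Second, we treat unimodality in every dimension. Let $\theta\in(0,1)$ with $\theta\le p/2$, and set
$$\sigma=\frac\alpha d+\frac12-\frac1p,\qquad \bar\alpha(k)=\frac{(1-\theta)\alpha+2\theta\sigma k}{1-\theta+2\theta\sigma}. \tag{1.2}$$
When $f(x)$ is bounded by a multiple of $|x|^{-d/\theta}$, the rate without shape constraint is $n^{-2\bar\alpha(0)/(2\bar\alpha(0)+d)}$. If $f$ is also orthounimodal and $\alpha>1$, it becomes
$$n^{-2\bar\alpha(k)/(2\bar\alpha(k)+d)}\qquad\text{with}\qquad k=\min\Big\{1,\frac{d}{2\theta(d-1)}\Big\}. \tag{1.3}$$
There is an additional, explicit power of $\log n$ when $2\theta(d-1)=d$. This elbow exists only for $d\ge3$.

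Third, on the line and for $\theta<p/2$, we treat densities made of $m$ pieces that are convex or concave of order $k<\alpha$. For fixed $m\ge2k+4$ the rate is $n^{-2\bar\alpha(k)/(2\bar\alpha(k)+1)}$. We obtain the exact dependence on $m$, up to the point where the constraint becomes useless.

The estimator combines known tools. It uses Birgé's model selection theorem [Bir06]. As in [Sar24], half of the sample locates the mass, and negative resolution levels are allowed. The models are trees, as in [BS67, CDDD01, BB09]. The gains due to shape come from counting the cubes on which $\sqrt f$ is far from a polynomial.

The results are stated in Sections 2 and 3 and proved in Section 4. We assume $n\ge2$ and put $1/\infty=0$. The symbols $\lesssim$, $\asymp$ and the letters $c,C$ involve positive constants depending only on the wavelet basis and on $d,\alpha,p,\theta,k,q$. The same holds for the thresholds $R_0,M_0\ge1$. We write $\|x\|_{p,\infty}=\sup_{l\ge1}l^{1/p}|x|_{(l)}$, where $|x|_{(l)}$ is the non-increasing rearrangement of $|x|$.

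## 2. Minimax rates under smoothness and tail assumptions

### 2.1. Wavelet basis

For $j\in\mathbb Z$, let $\mathcal Q_j$ be the set of half-open dyadic cubes of side $2^{-j}$. We use the tensor product of the biorthogonal basis of [CDF92] employed in [Sar24]. Each cube $Q$ carries $\mathbb L^2$-normalized translates and dilates $\phi_Q$, $\psi^\iota_Q$ ($1\le\iota<2^d$) of fixed functions, together with duals $\bar\phi_Q,\bar\psi_Q^\iota$. We need only the following properties.

- All these functions are bounded and compactly supported.
- The $\psi_Q^\iota$ are orthogonal to polynomials of degree less than $\tau$. The integer $\tau$ can be chosen arbitrarily large.
- For each $J\in\mathbb Z$, the $\phi_Q$ with $Q\in\mathcal Q_J$ and the $\psi^\iota_Q$ with $Q\in\bigcup_{j\ge J}\mathcal Q_j$ form a Riesz basis of $\mathbb L^2$. The barred functions form the dual basis, and the Riesz bounds do not depend on $J$.

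We set $a_Q(g)=\langle g,\phi_Q\rangle$ and $\beta_Q(g)=\big(\sum_\iota\langle g,\psi_Q^\iota\rangle^2\big)^{1/2}$.

### 2.2. Besov classes

From now on, $p\in(0,\infty]$ and $d(1/p-1/2)_+<\alpha<\tau$, so that $\sigma>0$ in (1.2). Put
$$|g|_{\alpha,p}=\sup_{j\ge0}2^{jd\sigma}\big\|(\beta_Q(g))_{Q\in\mathcal Q_j}\big\|_p .$$
The strong class $\mathcal B(R)$ consists of the $g\in\mathbb L^2$ with $|g|_{\alpha,p}\le R$. The weak class $\mathcal{WB}(R)$ is obtained by using $\|\cdot\|_{p,\infty}$ instead of $\|\cdot\|_p$. The ball $\mathfrak B(R)$ is defined by $\|(a_Q(g))_{Q\in\mathcal Q_0}\|_p+|g|_{\alpha,p}\le R$. Thus $\mathfrak B(R)\subset\mathcal B(R)\subset\mathcal{WB}(R)$.

### 2.3. Tail profiles

A *profile* is a non-increasing map $\mu:\{0,1,\dots\}\to[0,1]$ with $\mu(0)=1$. We write $f\in\mathcal T(\mu)$ if, for each $L$, there are $L$ cubes of $\mathcal Q_0$ whose union has probability at least $1-\mu(L)$. Polynomial tails correspond to
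$$\mu_{\theta,M}(L)=\min\{1,M^{1/\theta}L^{1-1/\theta}\},\qquad\theta\in(0,1).$$

**Proposition 2.1.** *Let $f$ be a density.*

*(a) If $\#\{Q\in\mathcal Q_0:P(Q)>u\}\le Mu^{-\theta}$ for all $u>0$, then $f\in\mathcal T(\mu_{\theta,CM})$.*

*(b) If $f\in\mathcal T(\mu_{\theta,M})$ with $M\ge1$, then for all $\lambda,u>0$ and $j\ge0$,*
$$|\{f\ge\lambda\}|\le3M\lambda^{-\theta},\qquad\#\{Q\in\mathcal Q_j:P(Q)\ge u\}\le3M2^{jd(1-\theta)}u^{-\theta}.$$

*(c) If $p<2$ and $\sqrt f\in\mathfrak B(R)$, then $f\in\mathcal T(\mu_{p/2,CR^p})$.*

When $d=1$, (a) and (b) show that $f\in\mathcal T(\mu_{\theta,M})$ is the weak tail dominance condition of [Sar24], up to a constant factor in $M$. Part (c) is the multivariate form of the first half of his Proposition 2.1.

### 2.4. Minimax risk

Let $\mathscr S(R,\mu)$ be the set of densities $f\in\mathcal T(\mu)$ with $\sqrt f\in\mathcal{WB}(R)$. Define
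$$D(L)=\big(R\sqrt n\,L^\sigma\big)^{1/(\sigma+1/p)},\qquad\varepsilon_n(R,\mu)=\inf_{L\in\{0,1,\dots\}}\Big\{\frac{D(L)+L}{n}+\mu(L)\Big\}.$$
This is the quantity (1.1). In all the upper bounds below, $\hat f$ is the estimator built in Section 4.2. It depends only on the data and the wavelet basis.

**Theorem 2.2.** *For all $R>0$, all profiles $\mu$ and all $n\ge2$,*
$$\sup_{f\in\mathscr S(R,\mu)}\mathbb E\big[h^2(f,\hat f)\big]\le C\varepsilon_n(R,\mu).$$

**Theorem 2.3.** *For all $R\ge R_0$, all profiles $\mu$ and all $n\ge2$,*
$$\mathcal R\big(\{f\in\mathcal T(\mu):\sqrt f\in\mathcal B(R)\}\big)\ge c\,\varepsilon_n(R,\mu).$$

For polynomial tails with $M\ge1$, put
$$K_n=Mn^\theta,\qquad\nu=\frac{1-\theta}p,\qquad D_n=\big(K_n^\sigma(R\sqrt n)^{1-\theta}\big)^{1/(\sigma+\nu)}.$$
Then
$$\varepsilon_n(R,\mu_{\theta,M})\asymp\min\{1,(D_n+K_n)/n\}. \tag{2.1}$$
For $d=1$, $(D_n+K_n)/n$ is exactly the rate of [Sar24, Theorem 2.2]. His case $\theta=0$ corresponds to $\mu(L)=\mathbb 1_{L<M}$. Even in this setting, the theorems above say more. The remainder $(\log n)/n$ disappears, the weak class is allowed when $p=2$, the restriction $\theta\le p/2$ is lifted, and the lower bound holds for every $n$.

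Other profiles give new rates. Fix $R\ge R_0$ and let $n\to\infty$. If $\mu(L)=\exp(-L^{b/d})$ with $b>0$, the minimax risk is of order
$$n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^{\frac db\left(1-\frac{2d}{p(2\alpha+d)}\right)}. \tag{2.2}$$
For a general profile, the minimax risk is $O(n^{-2\alpha/(2\alpha+d)})$ if and only if $\mu(L)=0$ for some $L$.

Besov balls are also covered.

**Corollary 2.4.** *Let $R\ge R_0$. Put $\mu'=\mu$ if $p\ge2$ and $\mu'=\min\{\mu,\mu_{p/2,R^p}\}$ if $p<2$. For all $n\ge2$,*
$$\mathcal R\big(\{f\in\mathcal T(\mu):\sqrt f\in\mathfrak B(R)\}\big)\asymp\varepsilon_n(R,\mu').$$

With $p<2$ and no tail condition, this gives $\min\{1,R^pn^{p/2-1}\}$ in every dimension.

## 3. Combining shape and smoothness constraints

In this section $\theta\in(0,1)$, $\theta\le p/2$ and $R,M\ge1$. To a real number $k>0$ we associate
$$\kappa=\frac d{d+2k\theta},\qquad\xi=\frac\sigma{\sigma+\kappa\nu},\qquad t=1-(1-\kappa)\xi\in[\kappa,1). \tag{3.1}$$
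Since $\sigma/\kappa+\nu=\theta\sigma(1+2k/d)+(1-\theta)(1+2\alpha/d)/2$, we have
$$D_n^t=\big(M^\sigma R^{1-\theta}\big)^{1/(\sigma/\kappa+\nu)}\,n^{d/(2\bar\alpha(k)+d)}. \tag{3.2}$$
This identity also holds for $k=0$, with $\kappa=t=1$. The effect of a shape constraint will be to replace $D_n$ by $D_n^t$.

### 3.1. Orthounimodal densities

A density is *orthounimodal* about $x^0$ if, in each open orthant with vertex $x^0$, it is a non-increasing function of each $|x_i-x^0_i|$; see [Dev97]. Let $\mathscr U(R,M)$ be the set of densities $f$ with $\sqrt f\in\mathcal{WB}(R)$ that are orthounimodal about some unknown $x^0$ and satisfy
$$f(x)\le\big(M|x-x^0|^{-d}\big)^{1/\theta}\qquad\text{for all }x\ne x^0. \tag{3.3}$$
For $d=1$, (3.3) is equivalent to weak tail dominance among unimodal densities, up to a constant factor in $M$ [Sar24, Proposition 3.1].

In this subsection, $k$ is given by (1.3), with $k=1$ when $d=1$. Equivalently,
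$$\kappa=\max\Big\{\frac d{d+2\theta},\,1-\frac1d\Big\}.$$
We call $2\theta(d-1)=d$ the *critical case*. We set $\ell_n=\log(enRM)$ in that case and $\ell_n=1$ otherwise.

**Theorem 3.1.** *For all $n\ge2$,*
$$\sup_{f\in\mathscr U(R,M)}\mathbb E\big[h^2(f,\hat f)\big]\le C\,\frac{\ell_n^\xi D_n^t+\ell_nK_n^\kappa}{n}.$$

As $\theta\le p/2$, the second term is negligible when $n\to\infty$.

**Theorem 3.2.** *Suppose $\alpha>1$, $R\ge R_0$ and $M\ge M_0$. For $n$ large enough,*
$$\mathcal R(\mathscr U(R,M))\ge c\,\ell_n^\xi D_n^t/n .$$

For $d=1$ we recover the rate of [Sar24, Theorems 3.2 and 3.3], with the same powers of $R$ and $M$. Without orthounimodality, the rate under (3.3) is $D_n/n$; see the remark in Section 4.3. The gain is therefore polynomial in every dimension. For instance, take $d=3$, $\alpha=2$, $p=\infty$ and $f(x)\lesssim|x|^{-6}$. Orthounimodality then improves the rate from $n^{-2/7}$ to $n^{-13/28}$.

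The elbow has a geometric cause. When $2\theta(d-1)<d$, the hardest densities are perturbed throughout a thick annulus. When $2\theta(d-1)>d$, they are perturbed along a thin, distant sphere. At the critical value, logarithmically many annuli contribute equally. A similar competition between volume and surface appears in [GW07, HWCS19].

### 3.2. Piecewise convexity of higher order

Let $d=1$, let $k\le\tau$ be a positive integer and let $q\in\mathbb R$. Put $\Phi_q(y)=y^q$ for $q\ne0$ and $\Phi_0=\log$. A function on an open interval is *$k$-convex* if it is non-decreasing ($k=1$) or has a convex derivative of order $k-2$ ($k\ge2$).

Let $\mathscr C_m(R,M)$ be the set of $f\in\mathscr S(R,\mu_{\theta,M})$ with the following property. After removing at most $m-1$ unknown points from $\mathbb R$, on each remaining interval either $f=0$, or $f>0$ and one of $\pm\Phi_q(f)$ is $k$-convex. The case $k=1$ bounds the number of modes. The case $k=2$ covers piecewise convex or concave, piecewise log-concave and piecewise $s$-concave densities.

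**Theorem 3.3.** *If $K_n^{1/p}\le R\sqrt n$, then for all $m\ge1$,*
$$\sup_{f\in\mathscr C_m(R,M)}\mathbb E\big[h^2(f,\hat f)\big]\le C\,\frac{\min\{m,D_n\}^{1-t}D_n^t}{n}.$$

The condition means $K_n\le D_n$. It holds for large $n$ if $\theta<p/2$, and for all $n$ if $M^{1/p}\le R$.

**Theorem 3.4.** *Suppose $k<\alpha$, $R\ge R_0$ and $M\ge M_0$. There is $n_0$, not depending on $m$, such that for all $n\ge n_0$ and $m\ge2k+4$,*
$$\mathcal R(\mathscr C_m(R,M))\ge c\,\frac{\min\{m,D_n\}^{1-t}D_n^t}{n}.$$

Thus, for $k=1$, the number of pieces interpolates between the two rates of [Sar24]. The constraint helps exactly when $m$ is of smaller order than $D_n$.

For fixed $m$, the effective smoothness $\bar\alpha(k)$ is a weighted mean of $\alpha$ and $k$. Take $\alpha=3$, $p=\infty$ and tails of Cauchy type ($\theta=1/2$). The rate is $n^{-3/7}$ without constraint, $n^{-5/7}$ for $k=1$ and $n^{-17/21}$ for $k=2$. When $k\ge\alpha$, Theorem 3.3 gives a rate at least as fast as the compact-support rate $n^{-2\alpha/(2\alpha+1)}$.

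We do not claim that Theorem 3.1 is sharp for $\alpha\le1$, or that Theorem 3.3 is sharp for $\alpha\le k$. As in [Sar24], the estimator is not designed to be computed in practice.

## 4. Proofs

Fix an odd integer $\Lambda$, and let $Q^*$ be the concentric dilate of $Q$ by the factor $\Lambda$. We take $\Lambda$ so large that $Q^*$ contains the supports of all primal and dual functions attached to dyadic subcubes of $Q$. The cubes $Q^*$ of one generation have bounded overlap.

Write $a_Q,\beta_Q$ for the coefficients of $\sqrt f$, and put
$$e(Q)=\sum_{Q'\subset Q}\beta_{Q'}^2,\qquad N_j(u)=\#\{Q\in\mathcal Q_j:e(Q)>u\}.$$
Apply Bessel's inequality to $(\sqrt f-\pi)\mathbb 1_{Q^*}$, where $\pi$ is a polynomial. This gives
$$e(Q)\lesssim\inf_{\deg\pi<\tau}\int_{Q^*}(\sqrt f-\pi)^2,\qquad a_Q^2+e(Q)\lesssim P(Q^*). \tag{4.1}$$

### 4.1. Proof of Proposition 2.1

For (a), the $l$-th largest mass is at most $(M/l)^{1/\theta}$, and we sum over $l>L$.

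For (b), take $L=\lceil M\lambda^{-\theta}\rceil$ when $\lambda\le1$. Then
$$\sum_{Q\in\mathcal Q_0}\min\{P(Q),\lambda\}\le\lambda L+\mu_{\theta,M}(L)\le3M\lambda^{1-\theta}.$$
The final bound is trivial for $\lambda>1$. The left side is at least $\int\min\{f,\lambda\}$. For $\lambda=2^{jd}u$, it is also at least $\sum_{Q\in\mathcal Q_j}\min\{P(Q),u\}$. Markov's inequality gives both claims.

For (c), let $Q\in\mathcal Q_0$. The supports and the Riesz property give $P(Q)\lesssim\sum(a_{Q'}^2+e(Q'))$, the sum being over the unit cubes $Q'\subset Q^*$. As $p/2<1$,
$$\sum_{Q\in\mathcal Q_0}P(Q)^{p/2}\lesssim\sum_{Q\in\mathcal Q_0}|a_Q|^p+\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\beta_Q^p\lesssim R^p.$$
Now apply Markov's inequality and (a). ∎

### 4.2. Proof of Theorem 2.2

We use Theorem 6 and Proposition 8 of [Bir06], which hold on a general measure space, in the form given in [Sar24, Proposition 4.1].

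**Proposition 4.1.** *Let $(V_\lambda)$ be a countable family of finite-dimensional subspaces of $\mathbb L^2(\mathbb R^d)$, with weights $\Delta_\lambda\ge0$ such that $\sum e^{-\Delta_\lambda}\le1$. There is a density estimator $\hat f$, based on $n$ observations, such that for every $f$,*
$$\mathbb E\big[h^2(f,\hat f)\big]\le C\inf_\lambda\Big\{\inf_{g\in V_\lambda}\|\sqrt f-g\|_2^2+\frac{\dim V_\lambda+\Delta_\lambda+1}n\Big\},$$
*where $C$ is universal.*

Let $n_1=\lfloor n/2\rfloor$. For $J\le0$, call $Q\in\mathcal Q_J$ a *root* if $Q^*$ contains one of $X_1,\dots,X_{n_1}$. Let $r_J$ be the number of roots. A *forest* is a finite set $T$ of dyadic subcubes of the roots that contains the parent of each of its non-root elements. Define
$$V_{J,T}=\operatorname{span}\{\bar\phi_Q:Q\text{ a root};\ \bar\psi^\iota_Q:Q\in T\},\qquad\Delta_{J,T}=(1+|J|+r_J+2^d\#T)\log2 .$$
Toss a fair coin to decide whether to keep each root, and then each child of a kept cube. This produces $T$ with probability $2^{-r_J-2^d\#T}$. Hence $\sum_{J,T}e^{-\Delta_{J,T}}\le1$.

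We define $\hat f$ by applying Proposition 4.1 to the last $n-n_1$ observations, conditionally on the others. The following three lemmas are proved below.

**Lemma 1.** *Put $\Sigma(Q)=\sum_{Q'\subset Q}\min\{e(Q'),1/n\}$. For every density $f$ and every $J\le0$,*
$$\mathbb E\big[h^2(f,\hat f)\big]\lesssim\frac{1+|J|}n+\sum_{Q\in\mathcal Q_J}\min\Big\{P(Q^*),\frac1n+\Sigma(Q)\Big\}.$$

**Lemma 2.** *If $\sqrt f\in\mathcal{WB}(R)$, $j\ge0$ and $N_j(u)\ge1$, then $N_j(u)^{1/p}\lesssim R2^{-jd\sigma}u^{-1/2}$.*

**Lemma 3.** *Let $A,B,b>0$. Suppose that non-negative integers $n_j$, $j\ge0$, satisfy $n_j\le A2^{jdb}$, and $n_j^{1/p}\le B2^{-jd\sigma}$ whenever $n_j\ge1$. Then $\sum_jn_j\le C_b(A^\sigma B^b)^{1/(\sigma+b/p)}$.*

The bound for $L=0$ is trivial, since $h^2\le1$. Let $L\ge1$, and let $S$ be the union of the $L$ heaviest unit cubes. We use Lemma 1 with $J=0$.

The cubes with $Q^*\cap S=\emptyset$ contribute $O(\mu(L))$. There are $O(L)$ other unit cubes. Let $n_j(u)$ be the number of their subcubes $Q'\in\mathcal Q_j$ with $e(Q')>u$. Then $n_j(u)\lesssim L2^{jd}$, so Lemmas 2 and 3 give
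$$\sum_{j\ge0}n_j(u)\lesssim D(L)(nu)^{-d/(2\alpha+d)}.$$
The sum of the $\Sigma(Q)$ over these unit cubes equals $\int_0^{1/n}\sum_jn_j(u)\,du\lesssim D(L)/n$. The risk is therefore $O((D(L)+L)/n+\mu(L))$. ∎

*Proof of Lemma 1.* For a root $Q$, let $T_Q=\{Q'\subset Q:e(Q')>1/n\}$ if $1/n+\Sigma(Q)<P(Q^*)$, and $T_Q=\emptyset$ otherwise. Since $e$ is monotone for inclusion, the union of the $T_Q$ is a forest. We evaluate the bound of Proposition 4.1 at this forest.

In the first case, every subcube of $Q$ outside $T_Q$ lies in a unique maximal such cube $Q''$, and $e(Q'')\le1/n$. Hence
$$\frac{\#T_Q}n+\sum_{Q'\subset Q,\ Q'\notin T_Q}\beta_{Q'}^2\le\Sigma(Q).$$
In the second case, the left side is $e(Q)\lesssim P(Q^*)$.

Two further costs remain. A cube of $\mathcal Q_J$ is a root with probability at most $nP(Q^*)$, and then costs an additional $O(1/n)$. It fails to be a root with probability $(1-P(Q^*))^{n_1}$, and then costs $O(a_Q^2+e(Q))=O(P(Q^*))$. Both expected costs are $O(\min\{P(Q^*),1/n\})$. ∎

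*Proof of Lemma 2.* Put $N=N_j(u)$, which is finite because $\sqrt f\in\mathbb L^2$, and put $l_i=N/(4(i+1)^2)$. Consider the $N$ cubes counted. For each $i\ge0$, discard those containing one of the $\lfloor l_i\rfloor$ cubes of $\mathcal Q_{j+i}$ with the largest coefficients. At least $N/2$ cubes remain, and they have at most $N2^{id}$ descendants in $\mathcal Q_{j+i}$. Therefore
$$\frac{Nu}2\le\sum_{i\ge0}R^22^{-2(j+i)d\sigma}\sum_{l_i<l\le2N2^{id}}l^{-2/p}.$$
Writing $l^{-2/p}=l^{-1}l^{1-2/p}$ shows that the inner sum is $O\big(N^{1-2/p}(1+i)^{1+4/p}2^{id(1-2/p)_+}\big)$. Since $2\sigma>(1-2/p)_+$, we get $Nu\lesssim R^22^{-2jd\sigma}N^{1-2/p}$. ∎

*Proof of Lemma 3.* Let $x>0$ solve $(Ax^b)^{1/p}=Bx^{-\sigma}$. Then $Ax^b=(A^\sigma B^b)^{1/(\sigma+b/p)}$. The terms with $2^{jd}\le x$ sum to $O(Ax^b)$. The others are at most $Ax^b(x2^{-jd})^{\sigma p}$ if $p<\infty$, and they vanish if $p=\infty$. ∎

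### 4.3. Proof of Theorem 2.3

Fix an integer $r_0>\tau$, and put $H(x)=(1-|x|^2)_+^{r_0}$. In all the lower bounds, $\zeta$ is a fixed translate and dilate of $H$, normalized by $\|\zeta\|_2=1$, and $\delta>0$ is a small constant. The next two lemmas are proved after the theorem.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_N$ have disjoint supports and vanish where $\zeta\ne0$. Suppose that $\|\varphi_i\|_2=b$ with $b^2\le\min\{1/n,1/N\}$. Let $G$ satisfy $\|G\|_2\le1$ and $G+\sum\omega_i\varphi_i\ge0$ for all $\omega\in\{0,1\}^N$. Put*
$$g_\omega=\zeta+G+\sum_i\omega_i\varphi_i,\qquad f_\omega=g_\omega^2/\|g_\omega\|_2^2.$$
*Then $\|g_\omega\|_2\ge1$ and $\mathcal R(\{f_\omega\})\ge cNb^2$.*

Since $\|g_\omega\|_2\ge1$, it suffices to check our smoothness, tail and shape conditions before normalization.

**Lemma 5.** *Let $F\in C^\tau(\mathbb R^d)$ be compactly supported, with $\|\nabla^iF\|_\infty\le bw^{-d/2-i}$ for $1\le i\le\tau$. Suppose that $\nabla F=0$ outside a union $U$ of $N$ cubes of side $w$. Assume either*

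*(i) $|F|\le bw^{-d/2}\mathbb 1_U$, or*

*(ii) $d\ge2$ and $\alpha\ge1$.*

*Then $|F|_{\alpha,p}\lesssim bw^{-d\sigma}N^{1/p}$. Under (i) with $w\le1$, the same bound holds for $\|(a_Q(F))_{Q\in\mathcal Q_0}\|_p$.*

Take $\zeta$ supported in $[0,1/2]^d$. Write $\varepsilon_n=\varepsilon_n(R,\mu)$ and $B(l)=(D(l)+l)/n$. Let $L\ge1$ be the smallest integer with $B(L)\ge\mu(L)$. Then
$$B(L-1)<\mu(L-1),\qquad 1/n\le\varepsilon_n\le\min\{1,\,2B(L),\,2\mu(L-1)\}.$$
A density belongs to $\mathcal T(\mu)$ if it is supported in $L$ unit cubes and gives mass at most $\mu(L-1)$ to the complement of one of them. Let $C_0\ge2$ be a large constant.

*Case 1: $L\le C_0D(L)$.* Put $N=\lfloor n\varepsilon_n\rfloor\lesssim D(L)$ and $w=c(L/D(L))^{1/d}$. For $c$ small, $w\le1/4$. Moreover, any $L$ unit cubes including $[0,1)^d$ then contain $N$ disjoint cubes of side $w$ that avoid $\{\zeta\ne0\}$.

Take $G=0$, and place in each small cube a translate $\varphi_i$ of $\delta n^{-1/2}w^{-d/2}\zeta(\cdot/w)$. The mass of $f_\omega$ outside $[0,1)^d$ is at most $\delta^2N/n\le\mu(L-1)$. By Lemma 5,
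$$|g_\omega-\zeta|_{\alpha,p}\lesssim\delta n^{-1/2}D(L)^{\sigma+1/p}L^{-\sigma}=\delta R.$$
So the $f_\omega$ lie in the class when $\delta$ is small and $R\ge R_0$. Lemma 4 gives the lower bound $cN/n\gtrsim\varepsilon_n$.

*Case 2: $L>C_0D(L)$.* Now $L>C_0$ and $\varepsilon_n\le4L/n$. As in [Sar24], we perturb a plateau by father wavelets. Let $l=\lfloor(L-1)^{1/d}\rfloor$, so that $l^d/n\le\mu(L-1)\le1$.

Fix a smooth $\chi\ge0$, supported in $(0,1)^d$ and at least $\|\bar\phi_{[0,1)^d}\|_\infty$ on $[1/4,3/4]^d$. Put
$$G(x)=\delta n^{-1/2}\chi\big((x-(1,\dots,1))/l\big).$$
If $C_0$ is large, the central part of this plateau contains the disjoint supports of $N\asymp L$ functions $\varphi_i=\delta n^{-1/2}\bar\phi_{Q_i}$, with $Q_i\in\mathcal Q_0$.

By biorthogonality, the $\varphi_i$ do not contribute to $|\cdot|_{\alpha,p}$. Lemma 5 gives $|G|_{\alpha,p}\lesssim\delta(l^d/n)^{1/2}l^{-d\sigma}\le\delta$. Finally, $g_\omega-\zeta$ is supported in at most $L-1$ unit cubes, and its squared norm is $O(\delta^2l^d/n)$. So the $f_\omega$ lie in the class, and Lemma 4 gives the lower bound $cL/n\gtrsim\varepsilon_n$. ∎

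*Remark.* Let $\mu=\mu_{\theta,M}$ with $M\ge M_0$, and let $n$ be large, so that $L\ge2$. In both cases,
$$(g_\omega-\zeta)^2\lesssim\delta^2B(L-1)/L\lesssim\delta^2(M/L)^{1/\theta}.$$
The $L$ cubes can be chosen within distance $O(L^{1/d})$ of the origin, so the $f_\omega$ then satisfy (3.3). Conversely, (3.3) implies the hypothesis of Proposition 2.1(a) with $CM$ in place of $M$. Hence the rate (2.1) is unchanged under (3.3).

*Proof of Lemma 4.* The norms $z=\|g_\omega\|_2$ and $z'=\|g_{\omega'}\|_2$ lie in $[1,3]$. Put $\Delta=\|g_\omega/z-g_{\omega'}/z'\|_2$. Projection on the unit ball is a contraction, so $\Delta\le\|g_\omega-g_{\omega'}\|_2$.

On $\{\zeta\ne0\}$ we have $g_\omega=g_{\omega'}\ge\zeta$, whence $|1/z-1/z'|\le\Delta$. It follows that $\|g_\omega-g_{\omega'}\|_2\le z(1+z')\Delta\le12\Delta$. With $d_H$ the Hamming distance, we obtain
$$b^2d_H(\omega,\omega')/288\le h^2(f_\omega,f_{\omega'})\le b^2d_H(\omega,\omega')/2.$$

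For neighbouring $\omega,\omega'$, the laws of the sample have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. Their total variation distance is thus at most $\sqrt3/2$. By Assouad's lemma [Tsy08, Theorem 2.12], every estimator of $\omega$ has maximal Hamming risk at least $N(1-\sqrt3/2)/2$. Apply this to the index of the $f_\omega$ closest to a given density estimator. ∎

*Proof of Lemma 5.* Let $j\ge0$ and $z=2^{-j}/w$. We show that the $\ell^p$ norm of the coefficients of generation $j$ is $O(bN^{1/p}z^{d\sigma})$.

If $z<1$, Taylor's formula gives $\beta_Q(F)\lesssim bz^{\tau+d/2}$, and only $O(Nz^{-d})$ coefficients are non-zero. This suffices because $\tau>\alpha$.

If $z\ge1$, we may assume that the cubes of $U$ belong to a grid. Let $n_Q$ be the number of them meeting $Q^*$. These are integers with $n_Q\lesssim z^d$ and $\sum n_Q\lesssim N$. Thus $\|(n_Q)\|_p\lesssim N^{1/p}z^{d(1-1/p)_+}$.

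Under (i), $|a_Q(F)|+\beta_Q(F)\lesssim bz^{-d/2}n_Q$. The resulting exponent of $z$ is $\max\{-d/2,\,d/2-d/p\}\le d\sigma$. Under (ii), the Poincaré inequality gives
$$\beta_Q(F)\lesssim2^{jd/2-j}\int_{Q^*}|\nabla F|\lesssim bz^{1-d/2}n_Q.$$
The exponent is now $\max\{1-d/2,\,1+d/2-d/p\}\le d\sigma$. ∎

### 4.4. Proof of Corollary 2.4 and of the claims of Section 2.4

The upper bound of the corollary follows from Theorem 2.2 and Proposition 2.1(c). For the lower bound, run the preceding proof with $\mu'$. We have $(L-1)/n<\mu'(L-1)$.

If $p\ge2$, this gives $L\le n$. If $p<2$, it gives $(L-1)^{1/p}\le R\sqrt n$. Either way $L\le2D(L)$, so Case 1 applies. The last assertion of Lemma 5 then puts the $\sqrt{f_\omega}$ in $\mathfrak B(R)$.

For (2.1), consider the decreasing function $x\mapsto M^{1/\theta}x^{1-1/\theta}$. It meets $D(x)/n$ at height $D_n/n$, and $x/n$ at height $K_n/n$. Let $x_*$ be the smaller of the two crossing points, and $v=\max\{D_n,K_n\}/n$. For $L\le x_*$ we have $\mu_{\theta,M}(L)\ge\min\{1,v\}$. For $L\ge x_*$ we have $(D(L)+L)/n\ge v$. Conversely, if $v<1$, then $x_*>1$, and $L=\lceil x_*\rceil$ gives $\varepsilon_n\lesssim v$.

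For (2.2), take $L=\lceil(\log n)^{d/b}\rceil$ for the upper bound. For the lower bound, note that $\mu(L)\ge n^{-\epsilon}$ whenever $L\le(\epsilon\log n)^{d/b}$, and take $\epsilon$ small.

Finally, if $\mu(L)=0$, this value of $L$ gives the usual rate. If $\mu$ never vanishes and $\varepsilon_n\to0$, the minimizing $L$ tends to infinity. Then $n^{2\alpha/(2\alpha+d)}\varepsilon_n\to\infty$. ∎

### 4.5. Proof of Theorem 3.1

For $j\in\mathbb Z$ and $u>0$, put $K(j,u)=M2^{jd(1-\theta)}u^{-\theta}$. Lemma 1 implies
$$\mathbb E\big[h^2(f,\hat f)\big]\lesssim\frac{1+|J|}n+\int_0^{1/n}\#\{Q\in\mathcal Q_J:P(Q^*)>u\}\,du+\int_0^{1/n}\sum_{j\ge J}N_j(u)\,du. \tag{4.2}$$

**Lemma 6.** *Let $\sqrt f\in\mathcal{WB}(R)$, and let $\kappa,\xi,t$ be as in (3.1). Suppose that $N_j(u)\le AK(j,u)^\kappa\log(e/(nu))$ for all $j\ge J$ and $u\le1/n$. Then the last term in (4.2) is $O\big((AK_n^\kappa+A^\xi D_n^t)/n\big)$.*

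**Lemma 7.** *Let $f$ be orthounimodal and satisfy (3.3). For $j\in\mathbb Z$, $u>0$ and $K=K(j,u)$,*
$$\#\{Q\in\mathcal Q_j:P(Q^*)>u\}\lesssim1+K,\qquad N_j(u)\lesssim1+K^\kappa.$$
*In the critical case, $K^\kappa$ is to be replaced by $K^\kappa\log(e+K)$.*

Let $J$ be the largest non-positive integer with $K(J,1/n)\le1$. Then $K(J,1/n)\asymp1$ and $|J|\lesssim1+\log K_n\lesssim K_n^\kappa$. By Lemma 7, the second term in (4.2) is $O(1/n)$.

For $j\ge J$ and $u\le1/n$ we have $K(j,u)\gtrsim1$. Outside the critical case, Lemma 6 therefore applies with $A\asymp1$.

In the critical case, Lemma 2 shows that $N_j(u)\ge1$ forces $j<0$ or $2^{jd\sigma}\lesssim R/\sqrt u$. Hence
$$\log(e+K(j,u))\lesssim\log(eMR/u)\le\ell_n\log(e/(nu)),$$
and Lemma 6 applies with $A\asymp\ell_n$. ∎

*Proof of Lemma 6.* The sum over $j<0$ is geometric and is $O\big(AK_n^\kappa(nu)^{-\kappa\theta}\log(e/(nu))\big)$. For $j\ge0$, use Lemma 2 and Lemma 3 with $b=\kappa(1-\theta)$. By (3.2) and $\xi\le1$,
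$$\sum_{j\ge0}N_j(u)\lesssim A^\xi D_n^t(nu)^{-d/(2\bar\alpha(k)+d)}\log(e/(nu)).$$
Both exponents of $nu$ exceed $-1$, so we can integrate over $(0,1/n]$. ∎

*Proof of Lemma 7.* Put $s=2^{-j}$, $\gamma=\sqrt{fs^d/u}$ and, for $\rho>0$,
$$v_\rho=(K/\rho^d)^{1/(2\theta)}. \tag{4.3}$$
Only $O(1)$ cubes have $\operatorname{dist}(Q^*,x^0)<s$. Group the others into shells
$$\rho s\le\operatorname{dist}(Q^*,x^0)<2\rho s,\qquad\rho=1,2,4,\dots$$
The shell $\rho$ contains $O(\rho^d)$ cubes. By (3.3), $\gamma\le v_\rho$ on the closure of each corresponding $Q^*$. So $P(Q^*)>u$ or $e(Q)>u$ forces $v_\rho\gtrsim1$, that is, $\rho^d\lesssim K$. This proves the first bound.

By (4.1), $e(Q)>u$ also forces the oscillation of $\gamma$ on $Q^*$ to be at least $c$. In the shell $\rho$, only $O(\rho^{d-1})$ of the closed cubes $\overline{Q^*}$ meet a coordinate hyperplane through $x^0$.

Consider the remaining cubes in the orthant with sign vector $\epsilon\in\{\pm1\}^d$. They lie on $O(\rho^{d-1})$ diagonals $\{Q+ls\epsilon:l\in\mathbb Z\}$. If $y$ is the vertex of $Q^*$ nearest to $x^0$, the oscillation on $Q^*$ is at most $\gamma(y)-\gamma(y+\Lambda s\epsilon)$. Along a diagonal, these differences telescope and sum to at most $\Lambda v_\rho$.

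The shell therefore contains $O(\rho^{d-1}v_\rho)$ cubes with $e(Q)>u$. Thus
$$N_j(u)\lesssim1+\sum_{\rho\text{ dyadic},\ 1\le\rho^d\le CK}\min\big\{\rho^d,\ K^{1/(2\theta)}\rho^{\,d-1-d/(2\theta)}\big\}.$$
The two expressions in the minimum are equal at $\rho=K^{1/(d+2\theta)}$. The sum is $O(K^{d/(d+2\theta)})$ if $2\theta(d-1)<d$, and $O(K^{1-1/d})$ if $2\theta(d-1)>d$. In the critical case it is $O(K^{1-1/d}\log(e+K))$. ∎

### 4.6. Proof of Theorem 3.2

We start with a choice of parameters that is also used in Section 4.8. Given $A\ge1$, define $N^\star$, $w$ and $K$ by
$$N^\star=A^\xi D_n^t,\qquad(N^\star)^{1/p}=R\sqrt n\,w^{d\sigma},\qquad K=Mn^\theta w^{-d(1-\theta)}. \tag{4.4}$$
Then $K^\sigma=D_n^{\sigma+\nu}(N^\star)^{-\nu}$ and $(N^\star)^{\sigma+\kappa\nu}=A^\sigma D_n^{\kappa(\sigma+\nu)}$. Consequently,
$$N^\star=AK^\kappa. \tag{4.5}$$

Here we take $A=\ell_n$. Up to logarithms, $K$ grows like a positive power of $n$. Define $v_\rho$ by (4.3), and put $\rho_-=K^{1/(d+2\theta)}$ and $\rho_+=K^{1/d}$. For $\rho\in[\rho_-,\rho_+]$ we have $1\le v_\rho\le\rho$. Let
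$$\mathcal P=\begin{cases}\{\rho_-\}&\text{if }2\theta(d-1)<d,\\ \{\rho_+\}&\text{if }2\theta(d-1)>d,\\ \{2^i\rho_-:i\ge0\}\cap[\rho_-,\rho_+]&\text{in the critical case.}\end{cases}$$
In each case, for large $n$, (4.5) gives $\sum_{\rho\in\mathcal P}\rho^{d-1}v_\rho\asymp N^\star$.

Fix a smooth non-increasing function $\varsigma$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\varsigma'<0$ on $[1/3,2/3]$. Set
$$\Gamma(y)=\sum_{\rho\in\mathcal P}v_\rho\,\varsigma\Big(\frac{|y|-\rho}{v_\rho}\Big).$$
This function is radially non-increasing. Its gradient is supported in the annuli $\rho\le|y|\le\rho+v_\rho$, which have disjoint interiors and are covered by $O(N^\star)$ unit cubes. Its derivatives of orders $1$ to $\tau$ are $O(1)$. Also,
$$\Gamma(y)\le\sum_{\rho\in\mathcal P,\ \rho\ge|y|/2}v_\rho\lesssim v_{|y|}.$$

Let $E$ be the set of points $y$ in the middle third of one of these annuli with $\min_ly_l\ge|y|/(2\sqrt d)$. On $E$ we have $\Gamma\ge c$ and $\partial_l\Gamma\le-c$ for every $l$. For large $n$, $E$ contains $N\asymp N^\star$ disjoint balls of radius $1/20$, with centres $y^i$.

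Take $\zeta=H/\|H\|_2$ and
$$G(x)=\delta n^{-1/2}w^{-d/2}\,\Gamma(x/w),\qquad\varphi_i(x)=c_1\delta n^{-1/2}w^{-d/2}H\big(20(x/w-y^i)\big).$$
For a small constant $c_1$, every $g_\omega$ is orthounimodal about $0$, and $0\le\sum\varphi_i\le G$. We check the remaining conditions.

*Tails.* By (4.4), $n^{-1}w^{-d}v_{|x|/w}^2=(M|x|^{-d})^{1/\theta}$. So (3.3) holds when $\delta$ is small and $M\ge M_0$.

*Mass.* Let $\rho_0=\min\mathcal P$. Since $v_\rho\rho^{d/2}$ is a negative power of $\rho$, we have $\|G\|_2^2\lesssim\delta^2\Pi$, where
$$\Pi=v_{\rho_0}^2\rho_0^d/n=M^{1/\theta}(\rho_0w)^{d-d/\theta}.$$
We claim that $\Pi\to0$. If $\rho_0=\rho_-$, then $\Pi\le(N^\star)^{1+2/d}/n$. This tends to $0$ by (3.2), because $\bar\alpha(1)>1$.

If $\rho_0=\rho_+$, then $d\ge3$ and $\Pi=K/n$. Here $K$ is proportional to $n^{(\theta\sigma+(1-\theta)/2)/(\sigma+\kappa\nu)}$, with $\kappa=1-1/d$. The exponent is less than $1$ exactly when $\alpha>1/p$. This follows from $\alpha>1$ if $p\ge1$, and from $\alpha>3(1/p-1/2)$ if $p<1$.

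Thus, for large $n$, $\|G\|_2\le1$ and $\sum\|\varphi_i\|_2^2\le1$. Moreover $\rho_0w>1$, so the $\varphi_i$ vanish on the support of $\zeta$.

*Smoothness.* Lemma 5(i) and (4.4) give $|\sum\omega_i\varphi_i|_{\alpha,p}\lesssim\delta R$. If $2\theta(d-1)\ge d$, then $d\ge3$, and Lemma 5(ii) gives $|G|_{\alpha,p}\lesssim\delta R$.

Otherwise, apply Lemma 5(i) with one cube of side $4\rho_-w$ and $b\asymp\delta n^{-1/2}\rho_-^{1+d/2}$. As $\rho_-^d=N^\star$, this gives $|G|_{\alpha,p}\lesssim\delta R\rho_-^{1-\alpha}\le\delta R$.

Hence the $f_\omega$ belong to $\mathscr U(R,M)$. Since $\|\varphi_i\|_2\asymp\delta/\sqrt n$, Lemma 4 gives the lower bound $cN^\star/n$. ∎

### 4.7. Proof of Theorem 3.3

**Lemma 8.** *Let $f\in\mathscr C_m(R,M)$. For $j\in\mathbb Z$, $u>0$ and $K=K(j,u)$,*
$$\#\{Q\in\mathcal Q_j:P(Q^*)>u\}\lesssim m+K,\qquad N_j(u)\lesssim m+m^{1-\kappa}K^\kappa.$$

Recall that $K_n\le D_n$. If $m\ge D_n$, the result follows from Theorem 2.2 and (2.1). Assume $m<D_n$, and let $J$ be the largest non-positive integer with $K(J,1/n)\le m$.

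We check that $N_j(u)\lesssim m^{1-\kappa}K(j,u)^\kappa$ for $j\ge J$ and $u\le1/n$. If $J<0$, then $K(j,u)\ge m/2$, and this follows from Lemma 8. If $J=0$, it follows from Lemma 8 and the bound $N_j(u)\lesssim K(j,u)$, given by (4.1) and Proposition 2.1(b).

The first two terms of (4.2) are $O((m+m^{1-\kappa}K_n^\kappa)/n)$. Apply Lemma 6 with $A\asymp m^{1-\kappa}$, and use $(1-\kappa)\xi=1-t$. This gives
$$n\,\mathbb E\big[h^2(f,\hat f)\big]\lesssim m+m^{1-\kappa}K_n^\kappa+m^{1-t}D_n^t.$$
The last term dominates, because $m,K_n\le D_n$ and $\kappa\le t$. ∎

*Proof of Lemma 8.* The derivative of order $k-1$ of a $k$-convex function is monotone. By descending induction on the order, the function itself has a bounded number of monotone pieces. We may thus refine the partition into $O(m)$ intervals on which $f$ is also monotone.

Put $s=2^{-j}$ and $\gamma=\sqrt{fs/u}$. By (4.1) and $k\le\tau$, there is $c_0\in(0,1)$ such that $e(Q)>u$ implies
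$$\inf_{\deg\pi<k}\ \sup_{Q^*}|\gamma-\pi|>c_0. \tag{4.6}$$
For $c_0$ small, $P(Q^*)>u$ implies $\sup_{Q^*}\gamma>c_0$.

The set $\{\gamma>y\}$ is a union of $O(m)$ intervals. By Proposition 2.1(b), its length is at most $3sKy^{-2\theta}$. It therefore meets $O(m+Ky^{-2\theta})$ of the $Q^*$. Taking $y=c_0$ proves the first bound.

For $y\ge c_0$, the set $\{y<\gamma\le2y\}$ consists of $O(m)$ points and intervals, each interval lying in one piece. Let $E$ be the interior of such an interval. We claim that
$$\#\{Q\in\mathcal Q_j:Q^*\cap E\ne\emptyset,\ e(Q)>u\}\lesssim y^{1/k}. \tag{4.7}$$
Put $\tilde\gamma=\gamma/y\in(1,2]$ and $E_r=\{x\in E:\operatorname{dist}(x,E^c)\ge r\}$. We first prove the variation bound
$$\operatorname{Var}_{E_r}\big(\tilde\gamma^{(k-1)}\big)\lesssim r^{1-k}, \tag{4.8}$$
where the last derivative is taken from the right. For $k=1$ this is monotonicity.

Let $k\ge2$. The function $F=\Phi_q(\tilde\gamma^2)$ is bounded on $E$, and $F^{(k)}$ is a measure of constant sign. Consider an interval $W$ of length at most $1$, at distance at least $1$ from $E^c$. Let $W'$ be its $1/2$-neighbourhood. For a smooth cut-off $\chi\ge\mathbb 1_{W'}$ supported in $E$,
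$$|F^{(k)}|(W')\le\Big|\int F\chi^{(k)}\Big|\lesssim1.$$
By Taylor's formula, $F$ differs on $W'$ from a polynomial of degree less than $k$ by a function whose derivatives up to order $k-1$ are $O(1)$. This polynomial is bounded on $W'$, hence so are its derivatives. Thus $F,F',\dots,F^{(k-1)}$ have supremum and variation $O(1)$ on $W$.

Now $\tilde\gamma$ is a fixed smooth function of $F$ on a fixed compact range. The chain rule gives $\operatorname{Var}_W(\tilde\gamma^{(k-1)})\lesssim1$. After rescaling, the variation is $O(r^{1-k})$ on any interval of length at most $r$ at distance at least $r$ from $E^c$. Cover $E_r$ by two such intervals at each scale $2^ir$, $i\ge0$. Summing proves (4.8).

If $Q^*\subset E$ satisfies (4.6), Taylor's formula gives $ys^{k-1}\operatorname{Var}_{Q^*}(\tilde\gamma^{(k-1)})\gtrsim1$. By (4.8) and bounded overlap, $O(y(s/r)^{k-1})$ such cubes have $Q^*\subset E_r$. Only $O(1+r/s)$ cubes $Q^*$ meet $E$ without lying in $E_r$. The choice $r=sy^{1/k}$ proves (4.7).

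Finally, let $Y=c_02^I$ with $I\ge0$. If $e(Q)>u$, then $Q^*$ meets $\{\gamma>Y\}$ or one of the sets $\{c_02^i<\gamma\le c_02^{i+1}\}$ with $i<I$. Hence
$$N_j(u)\lesssim m+KY^{-2\theta}+mY^{1/k}.$$
Take $Y\asymp\max\{1,K/m\}^{k/(1+2k\theta)}$. ∎

### 4.8. Proof of Theorem 3.4

If $q>0$, choose the exponent $r_0$ of $H$ so that also $2qr_0\ge k$. On $(-1,1)$, differentiation gives
$$\big(\Phi_q(H^2)\big)^{(k)}(y)=(1-y^2)^{2qr_0-k}\pi(y),\qquad\deg\pi\le k.$$
The polynomial $\pi$ is not zero. Indeed, $\Phi_q(H^2)$ is unbounded if $q\le0$, and it vanishes to order at least $k$ at $1$ if $q>0$. So $(-1,1)$ splits into at most $k+1$ intervals on which this derivative has constant sign. Fix a compact interval $I_0\subset(-1,1)$, of length $2c_0>0$, on which $\pi$ does not vanish.

Let $m'=\min\{\lfloor m/(2k+4)\rfloor,\lfloor D_n\rfloor\}\asymp\min\{m,D_n\}$. Use (4.4) with $A=(m')^{1-\kappa}$, and put $\rho=N^\star/m'$. By (4.5),
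$$N^\star=(m')^{1-t}D_n^t,\qquad\rho\ge1,\qquad K=N^\star\rho^{2k\theta}.$$

Choose $\lfloor\rho\rfloor$ disjoint open intervals of length $2c_0/\rho$ in $I_0$, with centres $y_l$. Take $\zeta=H/\|H\|_2$ and $x_i=1+(2i-1)\rho w$ for $1\le i\le m'$. Define
$$G(x)=\frac{\delta\rho^k}{\sqrt{nw}}\sum_{i=1}^{m'}H\Big(\frac{x-x_i}{\rho w}\Big),\qquad\varphi_{i,l}(x)=\frac{c_1\delta}{\sqrt{nw}}\,H\Big(\frac\rho{c_0}\Big(\frac{x-x_i}{\rho w}-y_l\Big)\Big).$$
There are $N\asymp N^\star$ perturbations. They have disjoint supports and a common norm of order $\delta/\sqrt n$.

*Shape.* In the variable $y=(x-x_i)/(\rho w)$, the $i$-th hill of $g_\omega$ is proportional to
$$H(y)+c_1\rho^{-k}\sum_l\omega_{i,l}H\big(\rho(y-y_l)/c_0\big).$$
The second term is supported in $I_0$, and its derivatives up to order $k$ are $O(c_1)$. For small $c_1$, it leaves the sign of $(\Phi_q(g_\omega^2))^{(k)}$ unchanged, and $\sum\varphi_{i,l}\le G$. Counting $\zeta$ and the two half-lines where $g_\omega=0$, there are at most $(k+1)(m'+1)+2\le m$ pieces.

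*Mass.* We have $\|G\|_2^2\asymp\delta^2(N^\star)^{2k+1}(m')^{-2k}/n$. As a function of $m'\in[1,D_n]$ this is a power, so it is largest at an endpoint. Therefore
$$\|G\|_2^2\lesssim\max\{D_n^{t(2k+1)},D_n\}/n.$$
The right side does not depend on $m$. It tends to $0$ by (3.2), since $\bar\alpha(k)>k$ and $\bar\alpha(0)>0$. So the norm conditions of Lemma 4 hold for $n\ge n_0$.

*Tails.* The function $(g_\omega-\zeta)^2$ is supported in an interval of length $2N^\star w$. It is bounded by $\lambda=4\delta^2\rho^{2k}/(nw)$. From $K=N^\star\rho^{2k\theta}$ and (4.4), we get $N^\star w\lambda^\theta\asymp\delta^{2\theta}M$. Hence
$$\#\{Q\in\mathcal Q_0:\textstyle\int_Qf_\omega>u\}\lesssim(1+\delta^{2\theta}M)u^{-\theta}.$$
Proposition 2.1(a) gives $f_\omega\in\mathcal T(\mu_{\theta,M})$ when $\delta$ is small and $M\ge M_0$.

*Smoothness.* Lemma 5(i) and (4.4) give $|\sum\omega_{i,l}\varphi_{i,l}|_{\alpha,p}\lesssim\delta R$ and
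$$|G|_{\alpha,p}\lesssim\delta n^{-1/2}\rho^{k+1/2}(\rho w)^{-\sigma}(m')^{1/p}=\delta R\rho^{k-\alpha}\le\delta R.$$

Thus the $f_\omega$ belong to $\mathscr C_m(R,M)$, and Lemma 4 gives the lower bound $cN^\star/n$. ∎
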